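# A renormalized Donsker theorem and a Gaussian correlation inequality for the minimal risk in statistical learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donsker's principle describes the minimal empirical risk as the infimum of the true risk plus a Brownian bridge. For a machine of complexity $d$ this description can fail once $d\gg\sqrt n$, although the Empirical Risk Principle needs only $d\ll n$. We prove that a Gaussian description holds whenever the uniform law of large numbers does, if the true risk is replaced by a deterministic renormalized risk. The minimal empirical risks of several machines are then jointly approximated, to precision $o(n^{-1/2})$, by minima of one Gaussian process with nearly the covariance of the losses. The losses may be unbounded. For symmetric losses we prove Royen's correlation inequality for the empirical process, with a vanishing error, at a sample size linear in $d$ up to logarithms. The proofs combine a decomposition of polynomials into Gaussian coordinates with an entropy argument showing that the second differences of a maximum are almost positive semidefinite.

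## 1. Introduction

### 1.1. The minimal empirical risk and Donsker's principle

Let $Z_1,\dots,Z_n$ be i.i.d. with law $\mu$, and let $Q_\theta$, $\theta\in\Theta$, be the losses of a learning machine. Put
$$R(\theta)=\mu(Q_\theta),\qquad R_{E,n}(\theta)=\frac1n\sum_{i=1}^nQ_\theta(Z_i),\qquad W_n=\sqrt n\,(R_{E,n}-R),$$
and $\widehat R_n(\Theta')=\inf_{\Theta'}R_{E,n}$ for $\Theta'\subset\Theta$.

Wu and Yang [WY] bound the probabilities $p_\pm(n,\varepsilon)$ that $\widehat R_n(\Theta)$ misses the minimal risk by more than $\varepsilon$, on either side. They use concentration inequalities, because the classical limit theorems ask for far more observations than parameters. Donsker's principle would give
$$\widehat R_n(\Theta')\approx\inf_{\theta\in\Theta'}\Big(R(\theta)+\frac{\mathbb G(Q_\theta)}{\sqrt n}\Big),\tag{1.1}$$
where $\mathbb G$ is the $\mu$-Brownian bridge. This says much more than a tail bound. It describes several machines trained on the same data, and it makes the inequalities of Gaussian geometry available. We ask whether such a description exists at the sample size where the Empirical Risk Principle begins to hold.

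### 1.2. Gaussian approximation for growing complexity

Chernozhukov, Chetverikov and Kato [CCK] couple the two sides of (1.1) for VC type classes of dimension $d$. Their error is $o(n^{-1/2})$ when $n$ exceeds a higher power of $d$. For maxima of $p$ sums, [CCKK] obtains Gaussian and bootstrap approximations when $\log^5p\ll n$. Deng [De] reaches $\log p\ll n$ under additional conditions, by inflating the bootstrap quantile by a fixed percentage. That inflation is in general larger than the fluctuations.

No refinement can prove (1.1) for all $d\ll n$. Example 2.7 shows that it may fail for $d\gg\sqrt n$, even after recentering.

### 1.3. Some related work

The Gaussian correlation inequality is Royen's theorem [Ro]. We also use Pitt's observation [Pi] that nonnegative covariances produce positive dependence, and the pairing of positive Hessians behind Hu's inequality [Hu].

Lemma 4.2 is a compactness version of the decompositions of Gaussian polynomials due to Kane [Ka] and to De and Servedio [DS]; see also [HMP]. Lemma 4.1 is a diagram form of the fourth moment theorem [NP] and of the invariance principle [MOO]. The use of successive conditional means in Lemma 3.3 goes back to Marton [Ma]. The new point is that convexity survives this decomposition under the law of large numbers alone.

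### 1.4. Purposes of this work

We have three aims:

1. to prove a corrected form of (1.1), jointly for several machines, for $n\gg d$ (Theorem 2.2);
2. to deduce that the three-sigma rule survives the rejection of deficient machines on the same sample (Corollary 2.4);
3. to prove a Gaussian correlation inequality for symmetric empirical processes (Theorem 2.5).

The thresholds in these results do not depend on the machine, on $\mu$, or on any dimension. They come from a compactness argument and are not explicit.

### 1.5. Organization

Section 2 states the results and gives three counterexamples. Section 3 studies second differences of a maximum, and Section 4 constructs the Gaussian coordinates. The main theorems are proved in Section 5. One technical lemma is proved in the Appendix.

**Notations.**

- $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{op}$ the operator norm, and $\|\cdot\|_2$ the $L^2$ norm.
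- $\Phi$ is the standard normal distribution function, and $\mathcal S_+$ is the cone of positive semidefinite matrices.
- The constant $C$ may change from line to line. In Sections 3–6 it may depend on the alphabet size $K$.

## 2. Gaussian description of the minimal empirical risk

### 2.1. Framework

We assume throughout:

**(H1)** *$\Theta$ is countable, $\inf_\Theta R>-\infty$, and the envelope $Q^*=\sup_\theta|Q_\theta-R(\theta)|$ satisfies $\mu\big((Q^*)^4\big)\le1$.*

The constant $1$ is a normalization. Set $\sigma^2(\Theta')=\sup_{\theta\in\Theta'}\operatorname{Var}_\mu Q_\theta$. The only measure of complexity we use is
$$\beta_n=\max\Big\{\mathbb E\sup_{\theta\in\Theta}|R_{E,n}(\theta)-R(\theta)|,\ n^{-1/2}\Big\}.$$
For a bounded class of VC dimension $d$ one has $\beta_n\le C\sqrt{d/n}$ [BLM, Chapter 13]. For unbounded losses, $\beta_n$ is controlled by the entropy estimates of [WY, Section 3].

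### 2.2. Some known Gaussian results

**Theorem 2.1.** *Let $\xi$ be a standard Gaussian vector.*

1. *([Ro]) For symmetric convex sets $A,B$, $\ \mathbb P(\xi\in A\cap B)\ge\mathbb P(\xi\in A)\,\mathbb P(\xi\in B)$.*
2. *([BL], [Ca]) Let $A$ be convex with positive measure, and let $\psi$ be $L$-Lipschitz with median $m$ given $\{\xi\in A\}$. Then $\mathbb P(\psi(\xi)>m+aL\mid\xi\in A)\le\Phi(-a)$ for $a\ge0$.*
3. *([Eh]) A concave function of $\xi$ has the law of a concave nondecreasing function of one standard Gaussian variable.*

### 2.3. The renormalized Donsker theorem

**Theorem 2.2.** *For every $\varepsilon>0$ and $k\ge1$ there is $\delta=\delta(\varepsilon,k)>0$ with the following property. Assume (H1) and $\beta_n\le\delta$, and let $\Theta_1,\dots,\Theta_k$ be nonempty subsets of $\Theta$. Then there are an integer $L\le1/\delta$ and, for $j\le k$ and $l\le L$,*

- *functions $q_{jl}$ in the convex hull of $\{Q_\theta:\theta\in\Theta_j\}$,*
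- *real numbers $r_{jl}$,*
- *centered jointly Gaussian variables $G_{jl}$,*

*such that*
$$\big|\mathbb E\,G_{jl}G_{j'l'}-\operatorname{Cov}_\mu(q_{jl},q_{j'l'})\big|\le\varepsilon\qquad\text{for all }j,l,j',l',\tag{2.1}$$
*and, on a suitable probability space,*
$$\mathbb P\bigg(\max_{j\le k}\Big|\widehat R_n(\Theta_j)-\min_{l\le L}\Big(r_{jl}+\frac{G_{jl}}{\sqrt n}\Big)\Big|>\frac{\varepsilon}{\sqrt n}\bigg)\le\varepsilon.\tag{2.2}$$

The proof is given in Section 5.

**Remark 2.3.**

1. For bounded VC classes the hypothesis reads $n\ge C(\varepsilon,k)\,d$.
2. The deterministic renormalized risks $r_{jl}$ absorb the optimism of the empirical risk. This optimism may be much larger than $n^{-1/2}$, and it is not given by the Gaussian model (1.1). The $r_{jl}$ depend on $\mu$ and $n$, and we do not estimate them from the data.
3. The number $L$ is bounded in terms of $\varepsilon$ and $k$ only. At the scale $n^{-1/2}$, each machine behaves like a machine with finitely many states.

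### 2.4. The three-sigma rule after verifying deficiency

In [WY, Section 2.5], a machine is declared deficient when its minimal empirical risk is large. Suppose that $k-1$ machines are rejected in this way and a further one is trained on the same sample. For given levels $r_1,\dots,r_{k-1}$, put
$$B(\eta)=\{\widehat R_n(\Theta_j)\ge r_j-\eta/\sqrt n\ \text{ for all }j<k\}.$$

**Corollary 2.4.** *Assume (H1). If $\beta_n$ is below a threshold depending only on $\varepsilon$ and $k$, there is a number $m$ such that, for all $a\ge0$ and both signs,*
$$\mathbb P\Big(B(0),\ \pm\sqrt n\,\big(\widehat R_n(\Theta_k)-m\big)>a\,\sigma(\Theta_k)+\varepsilon\Big)\le\Phi(-a)\,\mathbb P(B(\varepsilon))+\varepsilon.$$

*Proof.* Choose $a_0$ with $\Phi(-a_0)\le\varepsilon/2$, then $\eta\le\varepsilon/4$ with $a_0\sqrt\eta+\eta\le\varepsilon$. Apply Theorem 2.2 with $\eta$, and write the Gaussian minima $M_j$ as concave functions of one standard Gaussian vector.

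The event $A=\{M_j\ge r_j-\eta/\sqrt n,\ j<k\}$ is convex. Outside an event of probability $\eta$, we have $B(0)\subset A\subset B(2\eta)$. By (2.1), $\sqrt nM_k$ is Lipschitz with constant $\sigma(\Theta_k)+\sqrt\eta$. Theorem 2.1(2) therefore bounds the left side by $\Phi(-a)\mathbb P(B(2\eta))+2\eta$ for $a\le a_0$. For larger $a$, use the bound at $a_0$. ∎

### 2.5. A Gaussian correlation inequality

**(H2)** *The process $(Q_\theta(Z)-R(\theta))_{\theta\in\Theta}$ has the same law as its negative.*

For functions $c_j:\Theta_j\to\mathbb R$, let
$$A_j(\eta)=\{|W_n(\theta)|\le c_j(\theta)+\eta\ \text{ for all }\theta\in\Theta_j\}.$$

**Theorem 2.5.** *For every $\varepsilon>0$ and $k\ge2$ there is $\delta>0$ such that, under (H1), (H2) and $\beta_n\log^3(en)\le\delta$,*
$$\mathbb P\Big(\bigcap_{j\le k}A_j(\varepsilon)\Big)\ge\prod_{j\le k}\mathbb P(A_j(0))-\varepsilon\tag{2.3}$$
*for all subsets $\Theta_j\subset\Theta$ and all functions $c_j$.*

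**Remark 2.6.**

1. Taking the $c_j$ to be support functions, (2.3) is Royen's inequality for sums of i.i.d. symmetric vectors in a normed space.
2. (H2) holds for classification with labels that are pure noise. If each machine is closed under a change of sign, its minimal empirical risk is $\frac12-n^{-1/2}\sup_{\Theta_j}|W_n|$. Then (2.3) says that the confidence levels $1-p_+$ of several machines may be multiplied, as for independent samples, up to the errors $\varepsilon$.
3. Theorem 2.5 does not follow from Theorem 2.2, since the Gaussian minima in (2.2) need not be even functions.
4. We do not know whether the logarithm is necessary.

### 2.6. What cannot be improved

In these examples $Z=(U,s)$, where $s$ is a random sign and $U$ is independent and uniform on a finite set.

**Example 2.7 (renormalization is necessary).** Let $U$ be uniform on $\{1,\dots,4n\}$, and let $\sqrt n\ll d\ll n$. Put $S_u=\sum_is_i\mathbf 1_{\{U_i=u\}}$ and $a=\mathbb E\sum_{u\le d}|S_u|\le d/4$. Take the losses
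$$s\qquad\text{and}\qquad s\,\theta_U\mathbf 1_{\{U\le d\}}+a/n,\quad\theta\in\{\pm1\}^d.$$
Then $\beta_n\to0$. By the Efron–Stein inequality, $\sum_{u\le d}|S_u|$ has variance $O(d)$. Hence $\sqrt n\widehat R_n$ converges to $\min(\xi,0)$, with $\xi$ standard normal.

In (1.1) the $S_u$ become independent $N(0,1/4)$ variables, with $\mathbb E\sum_{u\le d}|S_u|=d/\sqrt{2\pi}$. This exceeds $a$ by much more than $\sqrt n$. So the right side of (1.1) is a constant plus $o_P(n^{-1/2})$, and no recentering repairs it.

**Example 2.8 ($\beta_n$ must tend to zero).** Fix $\beta\in(0,1)$ and let $U$ be uniform on $\{1,\dots,n^3\}$. For $\theta\in\{-1,0,1\}^{n^3}$, put
$$Q^\pm_\theta=\beta\Big(-s\theta_U+\frac{\sum_u|\theta_u|\pm|\sum_u\theta_u|}{2n}\Big).$$
Then (H2) holds, and $\beta_n\le\beta$ for large $n$. When the $U_i$ are distinct, the minimum is attained by copying the observed signs, so
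$$\widehat R_n^\pm=\frac{\beta}{2n}\Big(-n\pm\Big|\sum_is_i\Big|\Big).$$
The limit $|\xi|$ is bounded below and not constant. By Theorem 2.1(3), it is not a weak limit of Gaussian minima. Hence (2.2) fails for small $\varepsilon$. The events $\{\widehat R_n^\pm\ge r_\pm\}$ have the form $A_j(0)$ and are opposite conditions on $|\sum s_i|$, so (2.3) fails too.

**Example 2.9 (symmetry is necessary in Theorem 2.5).** Take $U$ as in Example 2.7 and $d=\lfloor n^{3/4}\rfloor$. Let $\Theta_\pm$ consist of the losses $\frac12(\pm s+\mathbf 1_A(U))$, where $A\subset\{1,\dots,d\}$ has $\lfloor d/10\rfloor$ elements.

With high probability, more than $d/10$ of the first $d$ cells are occupied. The positive deviations then exceed the negative ones by order $d$. By Efron–Stein,
$$2\sup_{\Theta_\pm}|W_n|=\text{const}\pm n^{-1/2}\sum_is_i+o_P(1),$$
which contradicts (2.3).

## 3. Second differences of a maximum

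### 3.1. Calculus on a finite alphabet

Fix $K\ge2$. Let $\Omega\subset\mathbb R^{K-1}$ be the vertex set of a regular simplex, scaled so that its uniform law is centered with identity covariance. Every function on $\Omega$ is affine, and $\Omega=\{\pm1\}$ when $K=2$.

Let $x=(x_1,\dots,x_n)$ be uniform on $\Omega^n\subset V:=(\mathbb R^{K-1})^n$. We call the $n$ factors of $V$ *blocks*. Write $x^{i,\omega}$ for $x$ with $x_i$ replaced by $\omega$. For a function $u$ with values in a Euclidean space, set
$$D_iu=\frac1K\sum_{\omega\in\Omega}\omega\otimes u(x^{i,\omega}),\qquad\text{so that}\qquad u(x^{i,\omega})-u(x)=\langle D_iu,\omega-x_i\rangle.\tag{3.1}$$
Put $Du=(D_iu)_i$. For scalar $u$, $D^2u$ is a symmetric matrix with zero diagonal blocks.

Let $u=\sum_pJ_pu$ be the Hoeffding decomposition. The operator $P_\rho=\sum_p\rho^pJ_p$ resamples each $x_i$ with probability $1-\rho$. We have
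$$\|Du\|_2^2=\sum_pp\|J_pu\|_2^2,\qquad DP_\rho=\rho P_\rho D.$$
Hypercontractivity [OD, Chapter 10] gives $\|u\|_q\le C(K,p,q)\|u\|_2$ for $u$ of degree at most $p$ and $2\le q<\infty$. By Minkowski's inequality this also holds for vector-valued $u$.

**Definition 3.1.** Let $n^{-1/2}\le\beta\le1$ and let $T\subset V$ be finite. The function $F(y)=\max_{t\in T}(\langle t,y\rangle+c_t)$ on $V$ is *$\beta$-admissible* if:

1. $|t_i|\le b_i$ for all $t\in T$, where $\sum_ib_i^4\le1/n$;
2. $\mathbb E\max_{t\in T}|\sum_i\epsilon_i\langle t_i,y_i\rangle|\le\beta\sqrt n$ for every $y\in\Omega^n$, where the $\epsilon_i$ are independent random signs.

Let $g(x)\in T$ be a maximizer at $x$. Condition 1 gives $\sum b_i^2\le1$, $\sum b_i\le\sqrt n$ and $\max b_i\le n^{-1/4}$. Also $|D_iF|\le\sqrt{K-1}\,b_i$, whence
$$\operatorname{Var}F\le K,\qquad\|F-P_\rho F\|_2^2\le K(1-\rho).\tag{3.2}$$

**Lemma 3.2.** *If $F$ is $\beta$-admissible, then $\|DF-g\|_2\le C\beta^{1/3}$.*

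*Proof.* For an independent uniform $\omega$, put
$$\Delta_i=F(x^{i,\omega})-F(x)-\langle g_i(x),\omega-x_i\rangle.$$
By convexity, $0\le\Delta_i\le Cb_i$. Since $D_iF-g_i=\mathbb E_\omega[\omega\Delta_i]$, we have $\|DF-g\|_2^2\le\sum_i\mathbb E\Delta_i^2$. By symmetrization,
$$\sum_i\mathbb E\Delta_i=\mathbb E\langle g,x\rangle\le2\beta\sqrt n.$$
Separating the indices with $b_i>A/\sqrt n$ gives $\sum_i\mathbb E\Delta_i^2\le C(A\beta+A^{-2})$. Take $A=\beta^{-1/3}$. ∎

### 3.2. Negative eigenvalues on the discrete cube

**Lemma 3.3.** *Let $K=2$, let $F$ be $\beta$-admissible, and put $M=\mathbb ED^2F$. If $-\lambda_1\le-\lambda_2\le\cdots$ are the negative eigenvalues of $M$, then*
$$\lambda_k\le C\beta^{1/5}k^{-1/2}.$$

*Proof.* Let $\Pi$ be the projection onto the first $k$ eigenvectors, and put $\tau=\lambda_k\sqrt k$. Then $\langle M,\Pi\rangle\le-\tau\sqrt k$.

Since $M_{ij}=\mathbb E[x_jD_iF]$, Bessel's inequality gives $(M^2)_{ii}\le b_i^2$. As $M^2\ge\lambda_k^2\Pi$, we get
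$$|M|\le1,\qquad\Big(\sum_i\Pi_{ii}^2\Big)^{1/2}\le\frac{k}{\tau^2\sqrt n}.\tag{3.3}$$
By Lemma 3.2, every deterministic matrix $B$ satisfies
$$\big|\mathbb E\langle g,Bx\rangle-\langle M,B\rangle\big|\le C\beta^{1/3}|B|.\tag{3.4}$$

**Step 1 (large rank).** Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Talagrand's comparison theorem [Ve, Section 8.6] states that a centered process with sub-Gaussian increments in the Euclidean metric has expected supremum at most a constant times the Gaussian one. Thus
$$\mathbb E\max_t|\langle t,\Pi x\rangle|\le C\,\mathbb E\max_t|\langle t,\gamma\rangle|\le C\sqrt n\,(A\beta+A^{-4}).$$
The second bound follows by truncating $|\gamma_i|$ at $A$ and using the contraction principle. With $A=\beta^{-1/5}$, (3.4) gives
$$\tau\le C\beta^{1/3}+C\beta^{4/5}\sqrt{n/k}.\tag{3.5}$$

**Step 2 (a Gaussian channel).** Let $0<s\le1/2$ and take $\gamma$ independent of $x$. Define
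$$Y=\sqrt s\,\Pi x+\gamma,\qquad m_i=\mathbb E[x_i\mid Y,x_1,\dots,x_{i-1}].$$
Let $I(x;Y)$ denote the mutual information. Pinsker's inequality, the chain rule, and the maximality of Gaussian entropy at given covariance yield
$$\mathbb E|m|^2\le2I(x;Y)\le k\log(1+s).\tag{3.6}$$

We show that $m$ is almost linear. Let $\Lambda_i$ be the projection onto the coordinates $i,\dots,n$, and put $\Gamma_i=\mathrm{Id}+s\Pi\Lambda_i\Pi$. The linear regression of $x_i$ on $(Y,x_1,\dots,x_{i-1})$ is
$$\ell_i=\sqrt s\,\big\langle\Pi e_i,\ \Gamma_i^{-1}(\sqrt s\,\Pi\Lambda_ix+\gamma)\big\rangle,$$
and
$$v_i:=\mathbb E\ell_i^2=s\langle\Pi e_i,\Gamma_i^{-1}\Pi e_i\rangle\le s\Pi_{ii}.$$
The matrix determinant lemma gives $\det\Gamma_{i+1}=(1-v_i)\det\Gamma_i$. Hence $-\sum_i\log(1-v_i)=k\log(1+s)$. Since $\ell_i$ is also an orthogonal projection of $m_i$, (3.6) implies
$$\mathbb E|m-\ell|^2\le\sum_i\big(-\log(1-v_i)-v_i\big)\le s^2\sum_i\Pi_{ii}^2.$$

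Next, $\mathbb E[\ell\mid x]=Bx$, where the $i$-th row of $B$ is $s\Lambda_i\Pi\Gamma_i^{-1}\Pi e_i$. We have $|B|\le s\sqrt k$. Because $\|\Gamma_i^{-1}-\mathrm{Id}\|_{op}\le s$, the matrix $B$ is within $s^2\sqrt k$ of $s$ times the upper triangular part of $\Pi$, in Hilbert–Schmidt norm. The matrix $M$ is symmetric with zero diagonal, and $|g|\le1$. Thus (3.3) and (3.4) give
$$\mathbb E\langle g,m\rangle\le s\sqrt k\,\Big(-\frac\tau2+s+C\beta^{1/3}+\frac{\sqrt{k/n}}{\tau^2}\Big).\tag{3.7}$$

**Step 3 (convexity).** For $\kappa>0$, put
$$\kappa_i=\max(\kappa,|m_i|),\qquad z_i=\frac{x_i-m_i}{1+\kappa_i}.$$
The $z_i$ are martingale differences with values in $[-1,1]$. Given $(x,Y)$, draw independent signs $x_i'$ with means $z_i$. Every nonempty product of distinct $x_i'$ has mean zero, so $x'$ is uniform on the cube.

The $i$-th coordinate of $x-m-(1+\kappa)z$ is at most $(|m_i|-\kappa)_+$ in absolute value. Jensen's and Hölder's inequalities give
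$$\begin{aligned}\mathbb EF(x-m)&\le\mathbb EF\big((1+\kappa)x'\big)+\mathbb E\sum_ib_i(|m_i|-\kappa)_+\\&\le\mathbb EF(x)+\kappa\beta\sqrt n+(\kappa\sqrt n)^{-1/2}\big(\mathbb E|m|^2\big)^{3/4}.\end{aligned}$$
On the other hand, $F(x-m)\ge F(x)-\langle g,m\rangle$. Taking $\kappa\sqrt n=\beta^{-2/3}\sqrt{sk}$ and using (3.6), we obtain
$$\mathbb E\langle g,m\rangle\ge-2\beta^{1/3}\sqrt{sk}.$$

Compare this with (3.7) for $s=\beta^{1/5}/2$. We find
$$\tau\le C\beta^{1/5}+2\tau^{-2}\sqrt{k/n}.$$
If $\sqrt{k/n}\le\beta^{3/5}$, this gives $\tau\le C\beta^{1/5}$. Otherwise (3.5) does. ∎

### 3.3. General alphabets

**Proposition 3.4.** *Let $F$ be $\beta$-admissible and $0<\rho<1$. At every $x\in\Omega^n$,*
$$D^2P_\rho F\ge-C_\rho\,\beta^{1/5}\,\mathrm{Id},\qquad\operatorname{dist}(D^2P_\rho F,\mathcal S_+)\le C_\rho\,\beta^{1/5}\sqrt{\log(en)},$$
*where the distance is Hilbert–Schmidt and $C_\rho$ depends only on $K$ and $\rho$.*

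*Proof.* Resample the coordinates in a random set $I$, which contains each index independently with probability $1-\rho$. For $i\in I$, do so by drawing two independent uniform points $y_i^\pm\in\Omega$ and choosing one with a sign $\epsilon_i$.

The resampled point is $\bar y+\mathbf d\epsilon$, where $\bar y$ does not depend on $\epsilon$. The map $\mathbf d:\mathbb R^n\to V$ sends $e_i$ to the block vector $d_i=\mathbf 1_{\{i\in I\}}(y_i^+-y_i^-)/2$, so $\|\mathbf d\|_{op}\le\sqrt K$.

Given $I$ and $y^\pm$, the function $\epsilon\mapsto K^{-1/2}F(\bar y+\mathbf d\epsilon)$ is $\beta$-admissible on the cube. Let $M$ be its matrix from Lemma 3.3. For $i\in I$, the vector $\epsilon_id_i$ is half the chosen point minus half an independent centered point. Therefore, for $i\ne j$,
$$\mathbb E\big[F(\bar y+\mathbf d\epsilon)\,\epsilon_i\epsilon_j\,d_i\otimes d_j\big]=\tfrac14(1-\rho)^2\,P_\rho D_iD_jF(x).$$
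So $D^2P_\rho F(x)$ is a positive multiple, depending on $K$ and $\rho$, of $\mathbb E[\mathbf dM\mathbf d^{\mathsf T}]$. By Lemma 3.3, the negative part of $M$ has operator norm at most $C\beta^{1/5}$ and squared Hilbert–Schmidt norm at most $C\beta^{2/5}\sum_{k\le n}1/k$. ∎

## 4. Gaussian coordinates

In this section $K$ is fixed. All objects, including $n$, are sequences, whose index is suppressed. Limits, $o(1)$ and $o_P(1)$ refer to a fixed free ultrafilter. We write $u\simeq v$ if $\|u-v\|_2\to0$.

### 4.1. Primitive polynomials

A *polynomial* is a sequence of functions on $\Omega^n$ with bounded degree and bounded $L^2$ norm. By hypercontractivity, products of polynomials are polynomials. Products and the operator $D$ respect $\simeq$ among polynomials.

A scalar polynomial $u$ is *diffuse* if $\max_i\|D_iu\|_2\to0$. By (3.1),
$$D_i(uv)=u\,D_iv+D_iu\otimes v+O(|D_iu|\,|D_iv|).$$
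Hypercontractivity then shows that products of diffuse polynomials are diffuse. It also shows that, for diffuse $u$ and any vector-valued polynomial $v$,
$$D(uv)\simeq u\,Dv+Du\otimes v.\tag{4.1}$$

A homogeneous polynomial of degree $p\ge1$ has the form $\langle h,x^{\otimes p}\rangle$. Its kernel $h$ is symmetric and vanishes when two indices lie in the same block. Let $h_i$ be the part of $h$ whose first index lies in block $i$. The polynomial is diffuse exactly when $\max_i|h_i|\to0$. We call it *primitive* if it is diffuse and, for each $0<r<p$, the operator $h:V^{\otimes r}\to V^{\otimes(p-r)}$ has norm tending to $0$.

**Lemma 4.1.** *Let $\zeta,\zeta'$ be primitive, with $\zeta$ of degree $p$.*

1. *Every finite family of primitive polynomials converges, in law and in moments, to a centered Gaussian vector.*
2. *$\langle D\zeta,D\zeta'\rangle\simeq p\,\mathbb E[\zeta\zeta']$ and $\langle D^2\zeta,D^2\zeta'\rangle\simeq p(p-1)\,\mathbb E[\zeta\zeta']$.*
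3. *For $r=1,2$, the operator norm of $D^{r+1}\zeta:V\to V^{\otimes r}$ tends to $0$ in $L^2$.*
4. *Let $u$ be a finite linear combination of primitive polynomials, $r\in\{1,2\}$, and let $\mathcal K\subset V^{\otimes r}$ be nonempty, closed and convex. Then $\operatorname{Var}\operatorname{dist}(D^ru,\mathcal K)\to0$.*

The proof is in the Appendix.

**Lemma 4.2.** *Let $u$ be diffuse of degree at most $p$, and let $\eta>0$. There are primitive $\zeta_1,\dots,\zeta_m$ and a fixed real polynomial $S$ in $m$ variables such that $S(\zeta)$ has degree at most $p$ and $\lim\|u-S(\zeta)\|_2\le\eta$.*

*Proof.* We use induction on $p$, the case of constants being clear. Let $\mathcal C_p$ be the space of diffuse homogeneous polynomials of degree $p$ modulo $\simeq$, with inner product $\lim\mathbb E[uv]$. It is a closed subspace of an ultraproduct of Hilbert spaces, so it is a Hilbert space. Let $\mathcal D_p\subset\mathcal C_p$ be the closed span of the $J_p(vw)$ with $v\in\mathcal C_r$, $w\in\mathcal C_{p-r}$ and $0<r<p$.

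By induction and hypercontractivity, $vw$ can be approximated as required. So can its components of degree less than $p$, which are diffuse. Hence every element of $\mathcal D_p$ can be approximated.

It remains to show that $u\in\mathcal C_p$ orthogonal to $\mathcal D_p$ is primitive. Suppose that its kernel $h$, viewed as an operator on $V^{\otimes r}$, has norm $s$ with $\lim s>0$. Let $h'$ and $h''$ be corresponding unit singular vectors. Each is $1/s$ times the contraction of $h$ with the other. They are therefore symmetric, vanish on repeated blocks, and satisfy $|h_i'|,|h_i''|\le|h_i|/s$. They define $v\in\mathcal C_r$ and $w\in\mathcal C_{p-r}$ with
$$\mathbb E[uvw]=p!\,\langle h,h'\otimes h''\rangle=p!\,s.$$
This contradicts the orthogonality. ∎

### 4.2. The limit of a maximum

Let $F^1,\dots,F^k$ be $\beta$-admissible with $\beta\to0$, and fix $0<\rho<1$. Put $f^j=P_\rho F^j-\mathbb EF^j$.

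**Proposition 4.3.** *There is an at most countable family of primitive polynomials $\zeta_\alpha$, of degrees $p_\alpha$ and orthonormal in the limit, with the following properties. Let $\xi_\alpha$ be i.i.d. standard Gaussian variables, and set*
$$\|u\|_*^2=\sum_\alpha p_\alpha^2u_\alpha^2,\qquad\zeta_u=\sum_\alpha u_\alpha\zeta_\alpha.$$
*There are square integrable functions $H^j$, with $\mathbb E\|\nabla H^j\|_*^2<\infty$, such that $(f^j)_j$ converges in law to $(H^j(\xi))_j$. Drop the index $j$, and let $\mathcal U$ be the support of the law of $\nabla H$ for the norm $\|\cdot\|_*$.*

1. *$H_m=\mathbb E[H\mid\xi_1,\dots,\xi_m]$ is convex. Moreover $H_m\to H$ and $\|\nabla H_m-\nabla H\|_*\to0$ in $L^2$.*
2. *If $u$ is finitely supported and at distance less than $\eta$ from $\mathcal U$, then*
$$\lim\|\operatorname{dist}(D\zeta_u,\rho\operatorname{conv}T)\|_2\le\eta.$$
3. *If also $\beta\log^3(en)\to0$, then for such $u$,*
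$$\lim\|\operatorname{dist}(D^2\zeta_u,\mathcal S_+)\|_2\le\eta.$$
4. *If $K=2$ and $F$ is even, then $H$ is unchanged when all the $\xi_\alpha$ with $p_\alpha$ odd change sign together.*

*Proof.* **Step 1 (construction).** Put
$$\|u\|_{2,2}^2=\|u\|_2^2+\|Du\|_2^2+\|D^2u\|_2^2=\sum_p(1+p^2)\|J_pu\|_2^2.$$
Since $\rho<1$, (3.2) shows that truncations of $f$ at a fixed degree approximate $f$ uniformly in this norm. They are diffuse, because $\max b_i\le n^{-1/4}\to0$. By Lemma 4.2, there are real polynomials $S_r$ such that
$$\eta_r:=\lim\|f-S_r(\zeta)\|_{2,2}\longrightarrow0\qquad(r\to\infty).$$
Countably many primitive polynomials occur for all the $f^j$ together. Those of a given degree form a linear space, so we may orthonormalize them.

By (4.1), any real polynomial $S$ satisfies
$$\begin{aligned}D[S(\zeta)]&\simeq\sum_\alpha\partial_\alpha S(\zeta)\,D\zeta_\alpha,\\D^2[S(\zeta)]&\simeq\sum_\alpha\partial_\alpha S(\zeta)\,D^2\zeta_\alpha+\sum_{\alpha,\alpha'}\partial_\alpha\partial_{\alpha'}S(\zeta)\,D\zeta_\alpha\otimes D\zeta_{\alpha'}.\end{aligned}\tag{4.2}$$
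The last two sums are asymptotically orthogonal, by Lemma 4.1(3). Parts (1) and (2) of that lemma then give
$$\mathbb ES(\xi)^2+\mathbb E\|\nabla S(\xi)\|_*^2\le\lim\|S(\zeta)\|_{2,2}^2.$$
Thus $S_r$ and $\nabla S_r$ are Cauchy sequences. Their limits are $H$ and $\nabla H$, and the joint convergence in law follows. The convergence statements in (1) are martingale convergence. Part (4) follows from $\zeta_\alpha(-x)=(-1)^{p_\alpha}\zeta_\alpha(x)$.

**Step 2 (convexity).** For $a\in\mathbb R^m$, let $v=\sum_{\alpha\le m}a_\alpha p_\alpha^{-1}D\zeta_\alpha$. By (4.2) and Lemma 4.1,
$$|v|^2\le|a|^2+o_P(1),\qquad\langle D^2[S_r(\zeta)]\,v,v\rangle\simeq\partial_a^2S_r(\zeta).$$
Proposition 3.4 gives $\langle D^2f\,v,v\rangle\ge-o(1)|v|^2$. Hence
$$\mathbb E\big(\partial_a^2S_r(\xi)\big)^-\le|a|^2\eta_r.$$
Condition on $\xi_1,\dots,\xi_m$ and let $r\to\infty$. We obtain $\partial_a^2H_m\ge0$ in the sense of distributions, for every $a$. So $H_m$ has a convex version.

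**Step 3 (the gradient).** The event $\{\|\nabla H-u\|_*<\eta\}$ has positive probability. Fix $\eta'>0$. For $r$ large enough, the event
$$\mathcal A=\Big\{\|\nabla S_r(\zeta)-u\|_*<\eta+\eta',\ \ |Df-D[S_r(\zeta)]|<\eta',\ \ |D^2f-D^2[S_r(\zeta)]|<\eta'\Big\}$$
has positive limiting probability. On $\mathcal A$, (4.2) and Lemma 4.1(2) give
$$|Df-D\zeta_u|\le\eta+2\eta'+o_P(1).$$
By Lemma 3.2, $Df=\rho P_\rho DF\simeq\rho P_\rho g$, and the last field takes values in $\rho\operatorname{conv}T$.

So $\operatorname{dist}(D\zeta_u,\rho\operatorname{conv}T)\le\eta+3\eta'$ with positive limiting probability. Its variance tends to $0$ by Lemma 4.1(4). The same bound therefore holds for its limiting $L^2$ norm. Letting $\eta'\to0$ proves (2).

**Step 4 (the Hessian).** Keep $r$ and $\mathcal A$. Let $\Pi$ be the projection onto the orthogonal complement of the finitely many vectors $D\zeta_\alpha(x)$ that occur in $S_r$. For a symmetric matrix $B$,
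$$|B-\Pi B\Pi|\le2\sqrt{\operatorname{corank}\Pi}\ \|B\|_{op}.$$
Hence (4.2) and Lemma 4.1(3) give
$$\Pi\,D^2[S_r(\zeta)]\,\Pi\simeq\sum_\alpha\partial_\alpha S_r(\zeta)\,D^2\zeta_\alpha.$$
On $\mathcal A$ it follows that $|\Pi\,D^2f\,\Pi-D^2\zeta_u|\le\eta+2\eta'+o_P(1)$. Under the hypothesis of (3), Proposition 3.4 places $\Pi\,D^2f\,\Pi$ within $o(1)$ of $\mathcal S_+$. We conclude by Lemma 4.1(4), as in Step 3. ∎

## 5. Proofs of the main theorems

### 5.1. Proof of Theorem 2.2

We first treat a finite alphabet.

**Proposition 5.1.** *For all $K,k,\varepsilon$ there is $\delta>0$ with the following property. Let $F^1,\dots,F^k$ be $\beta$-admissible with $\beta\le\delta$, and with index sets $T^j$. Then there are $L\le1/\delta$, points $t_{jl}\in\operatorname{conv}T^j$, numbers $c_{jl}$ and centered jointly Gaussian $G_{jl}$, $l\le L$, such that:*

- *$|\mathbb EG_{jl}G_{j'l'}-\langle t_{jl},t_{j'l'}\rangle|\le\varepsilon$ for all indices;*
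- *the laws of $(F^j(x))_j$ and $(\max_l(G_{jl}+c_{jl}))_j$ are within $\varepsilon$ in Prokhorov distance, for the maximum norm.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. Apply Proposition 4.3 with $\rho$ close to $1$, and fix a small $\eta>0$.

For large $m$, the set of points where $H_m^j$ is differentiable, with gradient at distance less than $\eta$ from $\mathcal U^j$, has Gaussian measure close to $1$. The tangent planes at a dense sequence of such points have supremum $H_m^j$ on this set. We can therefore choose finitely many of them, with slopes $u_{jl}$, whose maximum is within $\eta$ of $H^j$ with probability at least $1-\eta$.

Put $G_{jl}=\langle u_{jl},\xi\rangle$, and add $\mathbb EF^j$ to the intercepts. By (3.2), the assertion on the laws holds if $\eta$ and $1-\rho$ are small enough.

To find the $t_{jl}$, let $s=e^{-\gamma^2/2}$ with $\gamma$ standard normal. Then $\mathbb Es^{p-1}=p^{-1/2}$, so
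$$\iota(u):=\sum_\alpha u_\alpha p_\alpha^{-1/2}D\zeta_\alpha=\mathbb E_s\,P_sD\zeta_u.$$
By Jensen's inequality, Proposition 4.3(2) and Lemma 4.1(4),
$$\operatorname{dist}\big(\iota(u_{jl}),\rho\operatorname{conv}T^j\big)\le\eta+o_P(1).$$
By Lemma 4.1(2), $\langle\iota(u),\iota(u')\rangle\simeq\langle u,u'\rangle$.

Fix a point $x$ at which these finitely many errors tend to $0$. Choose $t_{jl}\in\operatorname{conv}T^j$ with $|\rho t_{jl}-\iota(u_{jl})(x)|\le2\eta$. Since $|t_{jl}|\le1$, the covariance error is at most $C(\eta+1-\rho)$. The number $L$ is fixed along the sequence, so we have a contradiction. ∎

*Proof of Theorem 2.2.* Each infimum is the almost sure limit of minima over finite subsets, so we may assume that $\Theta$ is finite.

**Step 1 (reduction to a finite alphabet).** Let $\mathbf Z=(Z_{i\omega})_{i\le n,\,\omega\in\Omega}$ be an i.i.d. array with law $\mu$, independent of $x$. Realize the sample as $Z_i=Z_{i,x_i}$.

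For $h\in L^2(\mu^{\otimes n})$, averaging over $x$ multiplies the variance of a Hoeffding component of degree $p$ by $K^{-p}$, and preserves orthogonality. Hence
$$\operatorname{Var}\mathbb E[h\mid\mathbf Z]\le K^{-1}\operatorname{Var}h.\tag{5.1}$$

Let $F^j=-\sqrt n\,\widehat R_n(\Theta_j)$. By Efron–Stein, $\operatorname{Var}F^j\le2$. Cover a large cube around the mean of $(F^j)_j$ by cells of diameter at most $\varepsilon/8$, whose number depends only on $\varepsilon$ and $k$. Apply (5.1) to the indicator of each cell, and fix $K=K(\varepsilon,k)\ge4/\varepsilon$ large enough. Then, with probability at least $0.9$, the conditional law of $(F^j)_j$ given $\mathbf Z$ is within $\varepsilon/4$ of its unconditional law.

**Step 2 (admissibility).** For a centered loss $q=Q_\theta-R(\theta)$, put
$$t_i(q)=\frac{1}{K\sqrt n}\sum_\omega q(Z_{i\omega})\,\omega,\qquad\text{so that}\qquad\sqrt n\,\langle t_i(q),\omega\rangle=q(Z_{i\omega})-\frac1K\sum_{\omega'}q(Z_{i\omega'}).$$
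Given $\mathbf Z$, each $F^j$ is a maximum of affine functions of $x$ with slopes $-t(q)$. We may take $b_i^2=(nK)^{-1}\sum_\omega Q^*(Z_{i\omega})^2$, for which $\mathbb E\sum b_i^4\le1/n$.

By the contraction principle, the expectation in Definition 3.1(2) is, for every $y$, at most
$$2n^{-1/2}\,\mathbb E_\epsilon\max_q\Big|\sum_{i,\omega}\epsilon_{i\omega}\,q(Z_{i\omega})\Big|.$$
By symmetrization, this quantity has mean at most $4K\beta_n\sqrt n$. So, with probability at least $0.8$, all the $F^j/2$ are $20K\beta_n$-admissible.

**Step 3 (covariances).** The inner product $\langle t(q),t(q')\rangle$ has mean $(1-1/K)\mu(qq')$. It is a combination, with coefficients of total absolute value at most $2$, of the averages $n^{-1}\sum_iq(Z_{i\omega})q'(Z_{i\omega'})$.

Symmetrize each average, and discard the indices where the envelope exceeds $A$ at one of the two points. This costs $CA^{-2}$. On the other indices, write $4qq'=(q+q')^2-(q-q')^2$ and use the contraction principle. With $A=\beta_n^{-1/3}$ we get
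$$\mathbb E\max_{q,q'}\big|\langle t(q),t(q')\rangle-(1-1/K)\mu(qq')\big|\le C(A\beta_n+A^{-2})\le C\beta_n^{2/3}.$$
For small $\beta_n$, this maximum is at most $\varepsilon/4$ with probability at least $0.9$. By bilinearity, the bound extends to convex hulls.

**Step 4 (conclusion).** Fix an array $\mathbf Z$ with all three properties, and apply Proposition 5.1 to the $F^j/2$ with a small multiple of $\varepsilon$. The map $q\mapsto t(q)$ is linear, so the points obtained come from convex combinations $q_{jl}$ of the losses. Step 3 gives (2.1). Step 1 and Strassen's coupling theorem give (2.2). ∎

### 5.2. Proof of Theorem 2.5

**Proposition 5.2.** *Let $K=2$, and let $F^1,F^2$ be sequences of even $\beta$-admissible functions with $\beta\log^3(en)\to0$. If $\phi:\mathbb R\to[0,1]$ is nonincreasing with bounded continuous derivative, then*
$$\liminf\operatorname{Cov}\big(\phi(F^1),\phi(F^2)\big)\ge0.$$

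*Proof.* It suffices to argue along an arbitrary free ultrafilter. If $|\mathbb EF^j|\to\infty$, then $\phi(F^j)$ is asymptotically constant by (3.2), and there is nothing to prove. Otherwise put $\phi_j=\phi(\lim\mathbb EF^j+\cdot\,)$. By (3.2) and Proposition 4.3, it suffices to prove, for each $\rho<1$, that
$$\operatorname{Cov}\big(\phi_1(H^1),\phi_2(H^2)\big)\ge0.$$
Call an index $\alpha$ even or odd according to $p_\alpha$, and write $\langle u,v\rangle_e=\sum_{\alpha\text{ even}}u_\alpha v_\alpha$.

**Step 1 (even coordinates).** We claim that
$$\langle u,v\rangle_e\ge0\qquad\text{for all }u\in\mathcal U^1,\ v\in\mathcal U^2.\tag{5.2}$$
Take finitely supported $u',v'$ at distance less than $\eta\le1$ from $u,v$. For $0\le s\le1$, consider the matrix fields
$$\tfrac12\big(D^2\zeta_{u'}(x)+D^2\zeta_{u'}(-x)\big)\qquad\text{and}\qquad P_sD^2\zeta_{v'}.$$
By Proposition 4.3(3), each is within $\eta+o(1)$, in $L^2$, of a field with values in $\mathcal S_+$. Two matrices in $\mathcal S_+$ have nonnegative inner product. Taking expectations and limits, we obtain
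$$\sum_{\alpha\text{ even}}p_\alpha(p_\alpha-1)\,s^{p_\alpha-2}\,u'_\alpha v'_\alpha\ge-C\eta\,(1+\|u\|_*+\|v\|_*).$$
Multiply by $1-s$ and integrate over $[0,1]$. The left side becomes $\langle u',v'\rangle_e$. Letting $\eta\to0$ proves (5.2).

**Step 2 (odd coordinates).** Given the even coordinates, $H_m^j$ is an even convex function of the odd ones, by Proposition 4.3(1) and (4). Apply Royen's theorem to its sublevel sets. This gives
$$\operatorname{Cov}\big(\phi_1(H_m^1),\phi_2(H_m^2)\big)\ge\operatorname{Cov}(\Psi_1,\Psi_2),$$
where $\Psi_j$ is the conditional expectation of $\phi_j(H_m^j)$ given the even coordinates.

The Gaussian covariance formula reads
$$\operatorname{Cov}(\Psi_1,\Psi_2)=\int_0^1\mathbb E\Big[\phi_1'(H_m^1(\xi))\,\phi_2'(H_m^2(\xi^s))\,\big\langle\nabla H_m^1(\xi),\nabla H_m^2(\xi^s)\big\rangle_e\Big]\,ds.$$
Here $\xi^s$ is a standard Gaussian sequence whose even coordinates have correlation $s$ with those of $\xi$, and whose odd coordinates are independent of $\xi$.

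Replacing $\nabla H_m^j$ by $\nabla H^j$ changes the integral by an amount that tends to $0$ as $m\to\infty$. After the replacement the integrand is nonnegative, by (5.2) and because $\phi_1'\phi_2'\ge0$. ∎

*Proof of Theorem 2.5.* An intersection of events $A_j$ is an event of the same form, so by induction we may take $k=2$. By monotone approximation we may take $\Theta$ finite.

By (H2), we may multiply the $i$-th centered loss vector by an independent sign $x_i$. Put
$$F^j=\max_{\theta\in\Theta_j}\Big(\Big|n^{-1/2}\sum_ix_i\big(Q_\theta(Z_i)-R(\theta)\big)\Big|-c_j(\theta)\Big),\qquad b_i=\frac{Q^*(Z_i)}{\sqrt n}.$$
Choose a smooth nonincreasing $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. It suffices to show that $\operatorname{Cov}(\phi(F^1),\phi(F^2))\ge-\varepsilon$.

Let $A\ge1$. With probability at least $1-2/A$ over the $Z_i$, both $F^j/A$ are even $\beta_n$-admissible functions of $x$. Fix $A$ large, then take $\delta$ small. Proposition 5.2, applied to $\phi(A\,\cdot)$, shows that the conditional covariance given the $Z_i$ has mean at least $-\varepsilon/2$.

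It remains to bound the variance of $\mathbb E_x\phi(F)$ for $F=F^j$. Let $F^{(i)}$ be $F$ with $x_i=0$, and put $d_i=\mathbb E_{x_i}F-F^{(i)}$. By convexity,
$$0\le d_i\le b_i,\qquad\sum_i\mathbb Ed_i\le\mathbb E\langle g,x\rangle\le\beta_n\sqrt n.$$
Taylor's formula gives $|\mathbb E_{x_i}\phi(F)-\phi(F^{(i)})|\le C_\phi(d_i+b_i^2)$. The Efron–Stein inequality and the splitting used in Lemma 3.2 now yield
$$\operatorname{Var}\mathbb E_x\phi(F)\le C_\phi\sum_i\mathbb E(d_i^2+b_i^4)\le C_\phi\big(\beta_n^{2/3}+1/n\big).$$
For small $\delta$ this is at most $\varepsilon/2$. The covariance of the two conditional means is then at least $-\varepsilon/2$, which finishes the proof. ∎

## 6. Appendix: proof of Lemma 4.1

We use the following form of the Cauchy–Schwarz inequality, proved by summing one index at a time. Suppose that each summation index occurs in at least two of the arrays $a^1,\dots,a^q$, and at most once in each. Then
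$$\sum\prod_l|a^l_{\,\cdots}|\le\prod_l|a^l|,\tag{6.1}$$
where the left side sums the products of entries over all indices.

**Step 1 (diagrams).** Take finitely many primitive kernels. Contract some pairs of slots belonging to different kernels, insert $x$ in all remaining slots, and take the expectation. The moment–cumulant formula writes the result as a sum over partitions of the remaining slots.

A cumulant vanishes unless all its coordinates lie in one block. Parts of size one contribute zero, and so do parts containing two slots of the same kernel. A part of size two is a further contraction.

Suppose that some part has size at least three. Fix its block $i$ and apply (6.1) to the arrays of block norms. The term is at most
$$C\sum_i|h_i^1|\,|h_i^2|\,|h_i^3|\le C\max_i|h_i^1|\longrightarrow0.$$

So only pairings remain. Suppose that two kernels $h,h'$ are joined by $r\ge1$ contractions, and that $h$ has degree greater than $r$. Their contraction has norm at most $\|h\|_{op}|h'|\to0$, and (6.1) shows that the term tends to $0$.

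Hence the only surviving terms are those in which the kernels form fully contracted couples.

**Step 2 (parts (1)–(3)).** For a product of primitive polynomials, the surviving terms give Wick's formula. This proves (1).

In $\mathbb E\langle D^r\zeta,D^r\zeta'\rangle^2$, the four kernels are already joined in two couples. The surviving terms therefore sum to $(\mathbb E\langle D^r\zeta,D^r\zeta'\rangle)^2$. So the variance tends to $0$, which proves (2).

Let $B=D^{r+1}\zeta$, viewed as an operator on $V$. In $\mathbb E\operatorname{tr}\big[(B^{\mathsf T}B)^2\big]$, each kernel is joined to two different kernels. No term survives, which proves (3).

**Step 3 (part (4)).** Let $d=\operatorname{dist}(D^ru,\mathcal K)$. The distance to $\mathcal K$ is convex and $1$-Lipschitz, so it has a subgradient $a$ at $D^ru(x)$ with $|a|\le1$. By (3.1),
$$\big(d(x)-d(x^{i,\omega})\big)_+\le2\sqrt K\,\big|\langle a,D_iD^ru(x)\rangle\big|.$$
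The Efron–Stein inequality gives $\operatorname{Var}d\le4K\,\mathbb E\|D^{r+1}u\|_{op}^2$, which tends to $0$ by (3). ∎
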